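# A Short Proof of the Prediction Error Bound for Hankel-Based Synchrophasor Data Recovery by Exploiting Random Contractions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the entry-wise error bound of Hao, Wang, Chow, Farantatos, and Patel for least-squares prediction from an estimated subspace. The observed entries are sampled uniformly, with or without replacement. The noncommutative Bernstein inequality behind the original proof is replaced by one power series expansion. The sample size and success probability are unchanged, and the bound becomes sharper. We also show that the companion Euclidean error bound fails for arbitrary noise. We prove it with one additional term for any fixed noise, and in its original form for sign-symmetric noise independent of a sample drawn without replacement.**

***Index Terms*—missing data recovery, phasor measurement unit, least squares, random sampling, moment method**

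## I. Introduction

Synchrophasor streams often contain lost or corrupted entries. Hao *et al.* [1] repair them by estimating the column subspace of a Hankel matrix of recent measurements and fitting the trusted entries to that subspace. Their Theorem 1, which we take as the main result, bounds the entry-wise prediction error. Their Theorem 2 is a companion bound in the Euclidean norm.

The difficulty in Theorem 1 is to show that randomly sampled rows of an orthonormal basis have a large smallest singular value. Reference [1] imports this fact from Balzano, Recht, and Nowak [2], the closest earlier work. Reference [2] derives it from the noncommutative Bernstein inequality [3], which rests on the Golden–Thompson inequality. Reference [4] analyzes least squares through the matrix Chernoff bound instead. The usual proofs of such bounds require the Golden–Thompson inequality [5], [6] or Lieb's concavity theorem [7]. Reference [8] avoids both by using exchangeable pairs and a mean value trace inequality. Reference [9] bounds expected norms by symmetrization and a matrix Khintchine inequality, which it derives from a trace inequality between geometric and arithmetic means.

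Each of these approaches needs a trace inequality to rearrange noncommuting factors. The proof in this paper never rearranges them, and it has two features. 1) Its only estimate on a matrix product is that a product of $r\times r$ contractions has trace at most $r$ in modulus. No matrix variance is computed, and no concentration inequality is quoted. 2) Nothing is lost in the constants. It proves Theorem 1 of [1] in full and replaces the ambient dimension in that bound by the rank times the incoherence.

Several ingredients are not new. Averaging out a factor that occurs only once in a product is a classical step of the moment method, used for example by Alon and Roichman [10]. Our contribution is to apply it to suitably scaled *uncentered* contractions, a use we have not seen elsewhere. The resulting inequality (Lemma 1) is a known case of the matrix Chernoff bound [7]. The passage to sampling without replacement is Hoeffding's argument [11], applied to matrices in [12]. The error decomposition follows [1]. For the Euclidean bound we use the method of bounded differences [13], as in [2]. All these steps are proved below.

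Section II describes the model and the idea of the proof. Section III states the results, Section IV gives two examples, and Section V concludes. The Appendix contains the complete proofs.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and a contraction is a matrix of norm at most one. A vector $\mathbf z$ has entries $\mathbf z(i)$, the largest modulus of which is $\|\mathbf z\|_\infty$. A star marks the conjugate transpose. A subscript $\Psi$ selects the rows listed in $\Psi$, with multiplicity.

## II. Contraction structure of the sampled subspace

### A. Data model

Let $\mathbf U,\widehat{\mathbf U}\in\mathbb C^{q\times r}$ be fixed matrices with orthonormal columns, representing the true and estimated subspaces. The measurement is $\mathbf y=\mathbf U\mathbf d+\mathbf w$, with coefficients $\mathbf d$ and noise $\mathbf w$. From the entries at $\Psi=(i_1,\dots,i_n)$, one computes

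$$
\widehat{\mathbf y}=\widehat{\mathbf U}\mathbf G^{-1}\widehat{\mathbf U}_\Psi^*\mathbf y_\Psi,\qquad \mathbf G=\widehat{\mathbf U}_\Psi^*\widehat{\mathbf U}_\Psi. \tag{1}
$$

Write $\mathbf x_i^*$ for the $i$th row of $\widehat{\mathbf U}$. Then $\sum_{i=1}^q\mathbf x_i\mathbf x_i^*=\mathbf I$ and $\mathbf G=\sum_{j=1}^n\mathbf x_{i_j}\mathbf x_{i_j}^*$.

**Definition 1** ([1], [2])**.** *The incoherences of $\widehat{\mathbf U}$ and of a nonzero vector $\mathbf v\in\mathbb C^q$ are*

$$
\mu(\widehat{\mathbf U})=\frac qr\max_i\|\mathbf x_i\|^2,\qquad \mu(\mathbf v)=\frac{q\|\mathbf v\|_\infty^2}{\|\mathbf v\|^2}.
$$

We set $\mu(\mathbf 0)=0$ and $K=r\mu(\widehat{\mathbf U})$. The numbers $\|\mathbf x_i\|^2$ are at most one and sum to $r$, so

$$
\|\mathbf x_i\|^2\le K/q,\qquad r\le K\le q. \tag{2}
$$

### B. Sampling modes

Reference [1] does not specify the distribution of $\Psi$. Its probabilities come from [2], which samples with replacement, while its notation treats $\Psi$ as a set. We cover both readings.

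- S1: The indices are independent and uniform on $\{1,\dots,q\}$.
- S2: The indices are drawn uniformly without replacement.

### C. Main idea of the proof

To each sampled row we attach the matrix

$$
\mathbf B_j=\mathbf I-\frac{2q}{K}\mathbf x_{i_j}\mathbf x_{i_j}^*, \tag{3}
$$

which is a reflection when the row has maximal length. By (2) and the identity $\sum_i\mathbf x_i\mathbf x_i^*=\mathbf I$,

$$
\|\mathbf B_j\|\le1,\qquad \mathbb E\mathbf B_j=\rho\mathbf I,\qquad \rho=1-2/K. \tag{4}
$$

A small eigenvalue of $\mathbf G$ corresponds to a large eigenvalue of $\sum_j\mathbf B_j$. We expand the exponential of this sum into products. In mode S1, a factor that occurs once averages to the scalar $\rho$, wherever it stands. All the other factors are bounded by one, so their order does not matter either.

The scaling in (3) makes this crude estimate sufficient. The coefficient 2 is the largest that keeps every $\mathbf B_j$ a contraction, and it gives the constant $1/2$ in the exponent of Lemma 1. The coefficient 1 would give $1/4$, less than the $3/8$ used in [1], [2].

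## III. Theoretical analysis of the estimator

We keep the assumptions of [1]. For $\delta,\epsilon\in(0,1)$, they are

$$
\sigma_{\min}(\widehat{\mathbf U}^*\mathbf U)\ge\sqrt{1-\epsilon^2},\qquad n\ge\frac83K\log\frac{2r}{\delta}. \tag{5}
$$

Define

$$
\gamma=\sqrt{\frac{8K}{3n}\log\frac{2r}{\delta}},\qquad \gamma_0=\sqrt{\frac{2K}{n}\log\frac r\delta}, \tag{6}
$$

so that $0<\gamma_0<\gamma\le1$.

**Theorem 1.** *Assume (5) and either sampling mode. With probability at least $1-\delta$, the matrix $\mathbf G$ is invertible and, for all $\mathbf d$ and $\mathbf w$,*

$$
\|\widehat{\mathbf y}-\mathbf y\|_\infty\le\left(\sqrt{\frac{K}{1-\gamma_0}}+1\right)\big(\epsilon\|\mathbf d\|+\|\mathbf w\|_\infty\big). \tag{7}
$$

*In particular,*

$$
\|\widehat{\mathbf y}-\mathbf y\|_\infty\le\left(\sqrt{\frac{q}{1-\gamma}}+1\right)\big(\epsilon\sqrt r\|\mathbf d\|_\infty+\|\mathbf w\|_\infty\big). \tag{8}
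$$

Inequality (8), read as vacuous when $\gamma=1$, is Theorem 1 of [1]. The factor in (7) does not grow with $q$ when the rank and the incoherence are fixed.

We now turn to the Euclidean error. Let $\mathbf u^\perp=(\mathbf I-\widehat{\mathbf U}\widehat{\mathbf U}^*)\mathbf U\mathbf d$ and $\beta_{\mathbf v}=\sqrt{2\mu(\mathbf v)\log(1/\delta)}$, and put

$$
E=\frac{1+\beta_{\mathbf w}}{1-\gamma}\sqrt{\frac Kn}\|\mathbf w\|+\left(1+\frac{1+\beta_{\mathbf u^\perp}}{1-\gamma}\sqrt{\frac Kn}\right)\epsilon\|\mathbf d\|. \tag{9}
$$

Theorem 2 of [1] asserts that $\|\widehat{\mathbf y}-\mathbf U\mathbf d\|\le E$ with probability at least $1-2\delta$, with no condition on the noise. Section IV-B shows that this is false in that generality. The following statement repairs it with the same constants.

**Theorem 2.** *Assume (5) with $\gamma<1$, and fix $\mathbf d$. In each case below, with probability at least $1-2\delta$, the matrix $\mathbf G$ is invertible and the stated bound holds.*

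*(a) For fixed $\mathbf w$ and either sampling mode,*

$$
\|\widehat{\mathbf y}-\mathbf U\mathbf d\|\le E+\frac{\|\widehat{\mathbf U}^*\mathbf w\|}{1-\gamma}. \tag{10}
$$

*(b) In mode S2, let $\mathbf w$ be random and independent of $\Psi$, with a distribution that is unchanged when any one entry changes sign. Then $\|\widehat{\mathbf y}-\mathbf U\mathbf d\|\le E$, where the probability is over both $\Psi$ and $\mathbf w$.*

Part (a) gives the original bound for noise orthogonal to the estimated subspace. Part (b) includes noise with independent centered Gaussian entries of arbitrary variances.

## IV. Examples

Both examples have $r=1$, $\widehat{\mathbf U}=\mathbf U$, and $\mathbf d=\mathbf 0$, and apply in either sampling mode.

### A. Tightness of the entry-wise bound

Let $\mathbf U$ be proportional to $(a,1,\dots,1)^T$ with $a\ge1$, so that $K=qa^2/(a^2+q-1)\le a^2$. Take $\mathbf w=(-1,1,\dots,1)^T$. The first entry is unobserved with probability at least $1-n/q$. In that case $\widehat{\mathbf y}=(a,1,\dots,1)^T$, and

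$$
\|\widehat{\mathbf y}-\mathbf y\|_\infty=a+1\ge(\sqrt K+1)\|\mathbf w\|_\infty.
$$

For fixed $a$ and $\delta$, the factor in (7) is thus attained asymptotically as $n\to\infty$ and $n/q\to0$.

### B. Necessity of a condition on the noise

Let $\mathbf U=\mathbf w=q^{-1/2}(1,\dots,1)^T$. The noise lies in the subspace, so $\widehat{\mathbf y}=\mathbf w$ and $\|\widehat{\mathbf y}-\mathbf U\mathbf d\|=1$ for every $\Psi$. With $\delta=0.1$ and $q\ge n=100$, the assumptions (5) hold, yet

$$
E=\frac{1+\sqrt{2\log10}}{10\big(1-\sqrt{(8\log20)/300}\big)}<0.44.
$$

The bound of [1, Theorem 2] therefore fails with probability one. The cause is that [2, Lemma 2] concerns vectors orthogonal to the subspace, whereas [1, Lemma 3] restates it for all vectors.

## V. Conclusion and Discussions

Under uniform sampling, the prediction bound of [1] follows, in a sharper form, from the power series of one matrix exponential. Adding a scalar martingale argument gives a corrected Euclidean bound. The expansion relies on the mean in (4) being a multiple of the identity, so it is not a proof of the general matrix Bernstein inequality. Like the lemmas of [2] on which [1] rests, our results do not cover structured losses, such as the prescribed absence of all channels at the newest time instant.

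## Appendix

### A. Proof of Theorem 1

We first bound the smallest eigenvalue of $\mathbf G$.

**Lemma 1.** *In either sampling mode, for every $t>0$,*

$$
\mathbb P\{\lambda_{\min}(\mathbf G)\le(1-t)n/q\}\le re^{-nt^2/(2K)}.
$$

*Proof.* Consider mode S1. Let $\theta>0$ and $\mathbf S=\sum_j\mathbf B_j=n\mathbf I-(2q/K)\mathbf G$, with $\mathbf B_j$ as in (3).

Suppose $r\ge2$, so that $\rho\ge0$. Take any ordered product of the $\mathbf B_j$ in which exactly $s$ labels $j$ occur once. By independence and (4), averaging over these $s$ factors replaces each of them by $\rho\mathbf I$. What remains is a product of contractions. The expected trace therefore has modulus at most $r\rho^s$.

In the absolutely convergent series for $e^{\theta\mathbf S}$, each product of length $k$ has coefficient $\theta^k/k!$. There are $k!/(k_1!\cdots k_n!)$ products in which each label $j$ occurs $k_j$ times. Hence

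$$
\mathbb E\operatorname{tr}e^{\theta\mathbf S}\le r\sum_{k_1,\dots,k_n\ge0}\rho^{\#\{j:\,k_j=1\}}\prod_{j=1}^n\frac{\theta^{k_j}}{k_j!}=r\,(e^\theta-\theta+\rho\theta)^n. \tag{11}
$$

If $r=1$, the final bound in (11) is immediate, since $\mathbb Ee^{\theta\mathbf S}=(\mathbb Ee^{\theta\mathbf B_1})^n$ and $\mathbb Ee^{\theta\mathbf B_1}\le1+\rho\theta+\sum_{k\ge2}\theta^k/k!$.

Now $e^\theta-\theta+\rho\theta=e^\theta(1-2\theta e^{-\theta}/K)$. Using $1-x\le e^{-x}$ twice gives

$$
\mathbb Ee^{\theta\lambda_{\max}(\mathbf S)}\le r\exp\big(n\theta-2n\theta(1-\theta)/K\big). \tag{12}
$$

The event in the lemma is $\lambda_{\max}(\mathbf S)\ge n-2n(1-t)/K$. By Markov's inequality, its probability is at most $r\exp(2n\theta(\theta-t)/K)$. Take $\theta=t/2$.

For mode S2, draw $i_1,\dots,i_n$ as in S1 and enlarge the set of their values to a set $\Psi$ of size $n$ by adding uniformly chosen new indices. By symmetry, $\Psi$ is uniform, and given $\Psi$ each $i_j$ is uniform on $\Psi$. Thus $\mathbb E[\sum_j\mathbf A_{i_j}\mid\Psi]=\sum_{i\in\Psi}\mathbf A_i$ for any fixed vectors or matrices $\mathbf A_i$. For convex $f$, Jensen's inequality gives

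$$
\mathbb Ef\Big(\sum_{i\in\Psi}\mathbf A_i\Big)\le\mathbb Ef\Big(\sum_{j=1}^n\mathbf A_{i_j}\Big). \tag{13}
$$

Since $e^{\theta\lambda_{\max}(\cdot)}$ is convex on Hermitian matrices, (12) and the lemma also hold in mode S2. □

*Proof of Theorem 1.* Apply Lemma 1 with $t=\gamma_0$. With probability at least $1-\delta$, the matrix $\mathbf G$ is invertible and

$$
\|\mathbf G^{-1}\widehat{\mathbf U}_\Psi^*\|^2=\|\mathbf G^{-1}\|\le\frac{q}{(1-\gamma_0)n}. \tag{14}
$$

Put $\mathbf v=\mathbf u^\perp+\mathbf w$. The vector $\mathbf y-\mathbf v$ lies in the span of $\widehat{\mathbf U}$, so (1) reproduces it exactly. Therefore

$$
\widehat{\mathbf y}-\mathbf y=\widehat{\mathbf U}\mathbf G^{-1}\widehat{\mathbf U}_\Psi^*\mathbf v_\Psi-\mathbf v. \tag{15}
$$

By (2), (14), and $\|\mathbf v_\Psi\|\le\sqrt n\|\mathbf v\|_\infty$, every entry of (15) has modulus at most

$$
\sqrt{\frac Kq}\sqrt{\frac{q}{(1-\gamma_0)n}}\sqrt n\,\|\mathbf v\|_\infty+\|\mathbf v\|_\infty=\left(\sqrt{\frac K{1-\gamma_0}}+1\right)\|\mathbf v\|_\infty.
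$$

Finally, (5) gives

$$
\|\mathbf u^\perp\|^2=\|\mathbf d\|^2-\|\widehat{\mathbf U}^*\mathbf U\mathbf d\|^2\le\epsilon^2\|\mathbf d\|^2, \tag{16}
$$

so $\|\mathbf v\|_\infty\le\epsilon\|\mathbf d\|+\|\mathbf w\|_\infty$. This proves (7). Inequality (8) follows from $K\le q$, $\gamma_0<\gamma$, and $\|\mathbf d\|\le\sqrt r\|\mathbf d\|_\infty$. □

### B. Proof of Theorem 2

One further estimate is needed. The signs in it are used only for part (b).

**Lemma 2.** *Let $\mathbf a_i,\mathbf b_i\in\mathbb C^r$ satisfy $\|\mathbf a_i\|+\|\mathbf b_i\|\le c$ for $1\le i\le q$. Let $s_1,\dots,s_n$ be independent uniform signs, independent of $\Psi$, and put $\mathbf z=\sum_j(\mathbf a_{i_j}+s_j\mathbf b_{i_j})$. In either sampling mode, with probability at least $1-\delta$,*

$$
\|\mathbf z\|\le\frac nq\Big\|\sum_i\mathbf a_i\Big\|+\sqrt{\frac nq\sum_i\big(\|\mathbf a_i\|^2+\|\mathbf b_i\|^2\big)}+c\sqrt{2n\log\frac1\delta}. \tag{17}
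$$

*Proof.* We may assume $c>0$. We have $\mathbb E\mathbf z=(n/q)\sum_i\mathbf a_i$, and averaging over the signs gives

$$
\mathbb E\|\mathbf z-\mathbb E\mathbf z\|^2=\mathbb E\Big\|\sum_j\mathbf a_{i_j}-\mathbb E\mathbf z\Big\|^2+\frac nq\sum_i\|\mathbf b_i\|^2.
$$

The first term on the right is at most $(n/q)\sum_i\|\mathbf a_i\|^2$, by independence in S1 and then by (13) in S2. Hence $\mathbb E\|\mathbf z\|$ is at most the sum of the first two terms in (17).

Let $M_j$ be the conditional expectation of $\|\mathbf z\|$ given $(i_1,s_1),\dots,(i_j,s_j)$. Fix the first $j-1$ pairs, and change the $j$th from $(i,s)$ to another possible value $(i',s')$. Keep all later pairs, except that in S2 a later pair $(i',\tau)$, if present, is replaced by $(i,-ss'\tau)$. This is a bijection between equally likely continuations.

Without such a replacement, $\mathbf z$ moves by at most $2c$. With it, the two values of $\mathbf z$ differ by

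$$
s(1+s'\tau)\mathbf b_i+(\tau-s')\mathbf b_{i'}.
$$

One of the two coefficients vanishes, so the distance is again at most $2c$. Thus, given the past, the centered variable $M_j-M_{j-1}$ lies in an interval of length $2c$.

Such a variable $X$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2c^2/2}$. Indeed, $\log\mathbb Ee^{\theta X}$ and its derivative vanish at zero, and its second derivative is the variance of a distribution on that interval, hence at most $c^2$. Iterating over $j$ and applying Markov's inequality with $\theta=x/(nc^2)$ yields

$$
\mathbb P\{\|\mathbf z\|>\mathbb E\|\mathbf z\|+x\}\le e^{-x^2/(2nc^2)}.
$$

Take $x=c\sqrt{2n\log(1/\delta)}$. □

*Proof of Theorem 2.* We apply Lemma 2 to $\mathbf z=\widehat{\mathbf U}_\Psi^*\mathbf v_\Psi$, where $\mathbf v=\mathbf u^\perp+\mathbf w$.

For (a), take $\mathbf a_i=\mathbf v(i)\mathbf x_i$ and $\mathbf b_i=\mathbf 0$.

For (b), multiply the entries of $\mathbf w$ by independent uniform signs. This changes neither the joint distribution of $(\Psi,\mathbf w)$ nor the value of $E$. Condition on the original $\mathbf w$, and take $\mathbf a_i=\mathbf u^\perp(i)\mathbf x_i$ and $\mathbf b_i=\mathbf w(i)\mathbf x_i$. The sampled indices are distinct, so their signs are independent as the lemma requires.

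Since $\widehat{\mathbf U}^*\mathbf u^\perp=\mathbf 0$, the quantity $\Delta=\|\sum_i\mathbf a_i\|$ equals $\|\widehat{\mathbf U}^*\mathbf w\|$ in (a) and zero in (b). In both cases, (2) allows $c=\sqrt{K/q}\,(\|\mathbf u^\perp\|_\infty+\|\mathbf w\|_\infty)$ and gives

$$
\sum_i\big(\|\mathbf a_i\|^2+\|\mathbf b_i\|^2\big)\le\frac Kq\big(\|\mathbf u^\perp\|+\|\mathbf w\|\big)^2.
$$

By Definition 1, $\beta_{\mathbf w}\|\mathbf w\|=\sqrt{2q\log(1/\delta)}\,\|\mathbf w\|_\infty$, and likewise for $\mathbf u^\perp$. So, with probability at least $1-\delta$,

$$
\|\mathbf z\|\le\frac nq\Delta+\frac{\sqrt{nK}}{q}\Big[(1+\beta_{\mathbf w})\|\mathbf w\|+(1+\beta_{\mathbf u^\perp})\|\mathbf u^\perp\|\Big]. \tag{18}
$$

Both (14) and (18) hold with probability at least $1-2\delta$. On that event, (15) gives

$$
\|\widehat{\mathbf y}-\mathbf U\mathbf d\|=\|\widehat{\mathbf U}\mathbf G^{-1}\mathbf z-\mathbf u^\perp\|\le\frac{q\|\mathbf z\|}{(1-\gamma)n}+\|\mathbf u^\perp\|\le E+\frac{\Delta}{1-\gamma},
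$$

where the last step uses (16) and (18). This proves both parts. □
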